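# Extremum estimation without stochastic equicontinuity

Claude

*Autonomous unpublished manuscript*

### What pointwise limit laws can and cannot deliver

The asymptotic theory of extremum estimators usually passes through stochastic equicontinuity. We ask whether estimation requires it. Suppose that the parameter space is bounded and finite-dimensional, the parameter is interior and identifiably unique, and the population criterion is locally quadratic. We construct an estimator with the usual rate and the usual linear representation, using conditions on the criterion at nonrandom points only. Besides a pointwise expansion, it needs a pointwise tail bound with a finite logarithmic moment. For moment models that may vary with the sample size, no estimator attains the rate throughout the class if that moment is infinite. We then treat estimating equations in a Hilbert space whose population iteration contracts and whose pointwise covariance is bounded by a known Σ/n. Uniformly consistent estimation over a ball is possible if and only if Σ^{1/2} has finite trace. For a range of pointwise confidence bounds in dimension d we find the exact order of the minimax error.

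*Key words:* Stochastic equicontinuity; Pointwise limit laws; Extremum estimators; Minimax rates

## 1. Introduction

Pötscher and Prucha (1994) classify equicontinuity-type conditions by where the supremum over the parameter is taken. They show that this is what separates uniform laws of large numbers built on pointwise laws [Newey (1991), Andrews (1992)] from those built on local laws. In each of these conditions some supremum stays inside the probability or expectation. The same holds for the standard theorems on rates and limit distributions; see Pakes and Pollard (1989), Kim and Pollard (1990), Newey and McFadden (1994), and van der Vaart and Wellner (1996).

Such conditions are a means to an end, and they are costly. Under strong mixing, the bracketing theorem of Andrews and Pollard (1994) requires a mixing rate that increases with the dimension of the parameter. Under network dependence, Sasaki (2025) had to supply a uniform law before the pointwise theorems of Kojevnikov et al. (2021) could be used for nonlinear estimation.

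This paper asks what can be estimated if we control only the second of the quantities

$$
\mathrm P\Big(\sup_\theta|X_n(\theta)|>x\Big),\qquad \sup_\theta \mathrm P\big(|X_n(\theta)|>x\big),
$$

where $X_n$ is the sampling error of the criterion. Exact minimizers can then be inconsistent, so the question concerns all estimators. The answer has two parts.

In a fixed dimension, and for a locally quadratic population criterion, nothing is lost to first order. One estimator attains the usual rate, standard or not, without knowing it, and has the usual linear representation when the criterion has a pointwise quadratic expansion. No continuity, convexity, envelope, entropy or mixing condition is imposed on the sample criterion. The pointwise tail bound $\psi$ must satisfy $\int_1^\infty\psi(x)x^{-1}dx<\infty$, so a variance bound is ample. For moment models that may vary with $n$, this condition is also necessary.

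In high dimensions there is a loss, which we quantify for estimating equations whose population iteration contracts. If the coordinates of the equation have standard errors at most $\sigma_i$, the attainable error is $\sum\sigma_i$, up to a logarithmic factor. A uniform bound would give $(\sum\sigma_i^2)^{1/2}$. If the error at each point of $\mathbb R^d$ exceeds $\varepsilon$ with probability at most $e^{-\ell}$, the minimax error has exact order $\varepsilon\sqrt{d/\ell}$, in the range stated in Theorem 4.4.

Pointwise conditions are known to suffice for convex sample criteria [Hjort and Pollard (1993)] and for Bayes estimators based on a true likelihood [Ibragimov and Has'minskii (1981)]. The extension of the latter to general criteria by Chernozhukov and Hong (2003) returns to uniform conditions. The closest precursor of our first construction is the discretized one-step estimator of Le Cam (1960), which presupposes a preliminary estimator with the right rate. We iterate his device across all scales. Iterated Newton steps from a slow start appear in Robinson (1988), and multiscale nets in Le Cam (1973), Birgé (1983) and Neykov (2023).

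For contracting population iterations, Balakrishnan et al. (2017) use either uniform bounds or independent subsamples. Our substitute, added noise and a relative entropy bound, comes from adaptive data analysis [Dwork et al. (2015), Russo and Zou (2016)]. Our lower bound uses the fingerprinting idea of Bun et al. (2014) and Hardt and Ullman (2014). The quantity $\sum\sigma_i$ also occurs in private mean estimation [Dagan et al. (2024)]. To our knowledge, the general estimation theorems below and their converses are new.

Section 2 introduces the concept that replaces equicontinuity. Section 3 treats fixed dimension, and section 4 treats growing and infinite dimension. Section 5 contains counterexamples, two of which prove the lower bounds. The remaining proofs are in the appendix.

## 2. Negligibility concepts for random functions

### 2.1. Definitions and relationships

In sections 2 and 3, $d$ is fixed and $\Theta\subset\mathbb R^d$ is bounded. We write $|\cdot|$ for the maximum norm and the matrix norm it induces. The targets $\bar\theta_n$ are nonrandom, and $\{\theta:|\theta-\bar\theta_n|\le\delta_0\}\subset\Theta$ for some $\delta_0>0$. The positive numbers $\varepsilon_n\to0$ represent the rate of estimation.

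A number is *dyadic* if it is an integer power of 2. A *chain* is a nonrandom array $u_n(h)\in\mathbb R^d$, indexed by $n$ and dyadic $h$, with $|u_n(h)|\le h$. It thus selects one point per scale.

**Definition 2.1.** Let $X_n(u)$, $|u|\le\delta_0$, be random vectors and let $a>0$. Given $\delta_n\to0$, let $D_n$ be the set of dyadic numbers in $[\varepsilon_n,\delta_n]$. We call $X_n$ *uniformly negligible*, *chain negligible*, or *pointwise negligible*, of order $a$ at scale $\varepsilon_n$, if for every $\delta_n\to0$, respectively,

$$
\max_{h\in D_n}\sup_{|u|\le h}h^{-a}|X_n(u)|\to0\quad\text{i.p.},\tag{2.1a}
$$

$$
\max_{h\in D_n}h^{-a}|X_n(u_n(h))|\to0\quad\text{i.p. for every chain},\tag{2.1b}
$$

$$
\max_{h\in D_n}\sup_{|u|\le h}\mathrm P\big(|X_n(u)|>\eta h^a\big)\to0\quad\text{for every }\eta>0.\tag{2.1c}
$$

Here i.p. means in (outer) probability, and an empty maximum is zero.

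*Remark 2.1.* (i) Clearly (2.1a) ⇒ (2.1b) ⇒ (2.1c). Examples 1 and 2 show that neither implication can be reversed.

(ii) For the remainder of a quadratic expansion and $a=2$, (2.1a) is the familiar stochastic equicontinuity requirement $\sup_{|u|\le\delta_n}|X_n(u)|/(|u|+\varepsilon_n)^2\to0$ i.p.

### 2.2. A pointwise sufficient condition

A *tail bound* is a nonincreasing function $\psi:(0,\infty)\to[0,1]$ with limit zero. It has a *finite logarithmic moment* if

$$
\int_1^\infty\psi(x)\,\frac{dx}{x}<\infty.\tag{2.2}
$$

**Theorem 2.1.** (a) *Let $\psi$ satisfy (2.2), let $0\le\gamma<a$, and suppose that for all $n$, $u$ and $x>0$*

$$
\mathrm P\big(|X_n(u)|>x(|u|+\varepsilon_n)^\gamma\varepsilon_n^{a-\gamma}\big)\le\psi(x).\tag{2.3}
$$

*Then for every chain and every $\eta>0$,*

$$
\lim_{M\to\infty}\limsup_{n\to\infty}\mathrm P\Big(\max_{M\varepsilon_n\le h\le\delta_0}h^{-a}|X_n(u_n(h))|>\eta\Big)=0.\tag{2.4}
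$$

(b) *Suppose that (2.4) holds, and that $X_n(\varepsilon_nv_n)=o_p(\varepsilon_n^a)$ for every bounded nonrandom sequence $v_n$. Then $X_n$ is chain negligible of order $a$ at scale $\varepsilon_n$.*

## 3. Estimation in a fixed dimension

### 3.1. The estimator

Let $Q_n(\theta)$ be a real random variable for each $\theta\in\Theta$. Choose dyadic numbers $h_n\le1$ with $h_n\to0$.

*Start.* Let $\tilde\theta_n$ minimize $Q_n$ over the finite grid $G_n=\Theta\cap h_n^2\mathbb Z^d$. Put $h=h_n$, and let $\theta$ be the point of $h\mathbb Z^d$ nearest to $\tilde\theta_n$. Break ties lexicographically.

*Refinement.* Given $h$ and $\theta\in h\mathbb Z^d$, form the difference quotients

$$
b_i=\frac{Q_n(\theta+he_i)-Q_n(\theta-he_i)}{2h},
$$

$$
A_{ij}=\frac{Q_n(\theta+he_i+he_j)-Q_n(\theta+he_i)-Q_n(\theta+he_j)+Q_n(\theta)}{h^2},
$$

where the $e_i$ are the unit vectors. Put $x=-A^{-1}b$, or $x=0$ if $A$ is singular or a required point is outside $\Theta$. For each $i$ with $|x_i|>h/4$, add $(h/2)\operatorname{sign}(x_i)$ to the $i$th coordinate of $\theta$. Then halve $h$ and repeat.

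Write $\theta^h$ for the iterate at mesh $h$. It belongs to $h\mathbb Z^d$. As $h\to0$ the iterates converge to a limit $\hat\theta_n$, which is our estimator, and

$$
|\hat\theta_n-\theta^h|\le h.\tag{3.1}
$$

The computation may therefore be stopped at any mesh that is $o(\varepsilon_n)$. Only countably many values of $Q_n$ are involved, so $\hat\theta_n$ is measurable.

Let $\Delta_n=O_p(1)$ be random vectors, and let $H_n$ be symmetric nonsingular random matrices with $H_n^{-1}=O_p(1)$. Define $R_n$ by

$$
Q_n(\bar\theta_n+u)=Q_n(\bar\theta_n)+\varepsilon_n\Delta_n'u+\tfrac12u'H_nu+R_n(u).\tag{3.2}
$$

**Theorem 3.1.** *Suppose that $\varepsilon_n=o(h_n)$, that $\tilde\theta_n-\bar\theta_n=o_p(h_n)$, and that $R_n$ is chain negligible of order 2 at scale $\varepsilon_n$. Then*

$$
\varepsilon_n^{-1}(\hat\theta_n-\bar\theta_n)=-H_n^{-1}\Delta_n+o_p(1).\tag{3.3}
$$

The reason is that an iteration which has not yet erred can reach only a bounded number of nonrandom points at each scale. The values of $Q_n$ elsewhere are never consulted.

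In the applications we take

$$
h_n\to0,\qquad h_n^{-2d}=O\big(\log(1/\varepsilon_n)\big).\tag{3.4}
$$

A sequence $h_n$ of order $1/\log\log n$ satisfies (3.4) for all polynomial rates $\varepsilon_n$ at once.

### 3.2. Rates and limit distributions for general criteria

Let $\bar Q_n$ be nonrandom, for instance $\bar Q_n=\mathrm EQ_n$, and put

$$
N_n(u)=(Q_n-\bar Q_n)(\bar\theta_n+u)-(Q_n-\bar Q_n)(\bar\theta_n).
$$

**Assumption 3.1.** (a) For every $\delta>0$, $\liminf_n\inf_{|\theta-\bar\theta_n|\ge\delta}[\bar Q_n(\theta)-\bar Q_n(\bar\theta_n)]>0$.

(b) For every $u_n\to0$,
$$\bar Q_n(\bar\theta_n+u_n)-\bar Q_n(\bar\theta_n)=\tfrac12u_n'H_nu_n+o(|u_n|^2),$$
where the $H_n$ are nonrandom and symmetric, with eigenvalues in a compact subset of $(0,\infty)$.

(c) $N_n$ satisfies (2.3) for all $u\in\Theta-\bar\theta_n$, with $a=2$, some $\gamma\in[0,2)$, and a tail bound satisfying (2.2).

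**Theorem 3.2.** *Let Assumption 3.1 and (3.4) hold.*

(a) *Then $\hat\theta_n-\bar\theta_n=O_p(\varepsilon_n)$.*

(b) *Suppose that $\varepsilon_n^{-2}N_n(\varepsilon_nv_n)=\Delta_n'v_n+o_p(1)$ for every bounded nonrandom sequence $v_n$, where $\Delta_n=O_p(1)$. Then (3.3) holds.*

(c) *Put $Z_n(v)=\varepsilon_n^{-2}[Q_n(\bar\theta_n+\varepsilon_nv)-Q_n(\bar\theta_n)]$. Suppose that $(Z_n(v_{ni}))_{i\le k}$ converges in distribution to $(Z(v_i))_{i\le k}$ for every $k$ and all nonrandom $v_{ni}\to v_i$. Suppose that, almost surely, $Z$ is continuous, tends to infinity as $|v|\to\infty$, and has a unique minimizer $v^*$. Let $\hat\theta_{n,L}$ minimize $Q_n$ over the points of $\Theta\cap(\varepsilon_n/L)\mathbb Z^d$ within distance $L\varepsilon_n$ of $\hat\theta_n$. If the integers $L_n$ tend to infinity slowly enough, then $\varepsilon_n^{-1}(\hat\theta_{n,L_n}-\bar\theta_n)$ converges in distribution to $v^*$.*

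*Remark 3.1.* (i) By Chebyshev's inequality, Assumption 3.1(c) holds if $\bar Q_n=\mathrm EQ_n$ and $\operatorname{var}N_n(u)\le C|u|^{2\gamma}\varepsilon_n^{4-2\gamma}$. A variance of order $|u|^2/n$ gives the rate $n^{-1/2}$. A variance of order $|u|/n$, typical of maximum score criteria, gives $n^{-1/3}$. A variance calculation thus replaces the maximal inequality in van der Vaart and Wellner (1996, theorem 3.2.5).

(ii) Unlike (a) and (b), part (c) uses knowledge of $\varepsilon_n$, and the admissible growth of $L_n$ depends on the model.

### 3.3. Moment conditions and the necessity of the logarithmic moment

Let $g_n(\theta)$ be random and $\bar g_n(\theta)$ nonrandom vectors in $\mathbb R^m$, with $\bar g_n(\bar\theta_n)=0$. Put

$$
\xi_n=\varepsilon_n^{-1}g_n(\bar\theta_n),\qquad \nu_n(\theta)=\varepsilon_n^{-1}\big[g_n(\theta)-\bar g_n(\theta)-g_n(\bar\theta_n)\big].
$$

**Assumption 3.2.** (a) For every $\delta>0$, $\liminf_n\inf_{|\theta-\bar\theta_n|\ge\delta}|\bar g_n(\theta)|>0$.

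(b) For every $u_n\to0$, $\bar g_n(\bar\theta_n+u_n)=\Gamma_nu_n+o(|u_n|)$. The eigenvalues of $\Gamma_n'\Gamma_n$ lie in a compact subset of $(0,\infty)$.

(c) $\xi_n=O_p(1)$, and $\nu_n(\bar\theta_n+u_n)\to0$ i.p. for every nonrandom $u_n\to0$.

(d) $\mathrm P(|\nu_n(\theta)|>x)\le\psi(x)$ for all $n$, $\theta$ and $x>0$.

**Theorem 3.3.** *Fix a tail bound $\psi$ and a sequence $\varepsilon_n\to0$.*

(a) *Let (2.2), (3.4) and Assumption 3.2 hold. Let $Q_n=g_n'W_ng_n$, where $W_n$ is symmetric and positive definite, and $W_n$ and $W_n^{-1}$ are $O_p(1)$. Then*

$$
\varepsilon_n^{-1}(\hat\theta_n-\bar\theta_n)=-(\Gamma_n'W_n\Gamma_n)^{-1}\Gamma_n'W_n\xi_n+o_p(1).\tag{3.5}
$$

(b) *Suppose that (2.2) fails, and let $d=m=1$ and $\Theta=(-1,1)$. For every sequence of possibly randomized estimators $\check\theta_n$ based on $g_n$, there is a sequence $(g_n,\bar g_n,\bar\theta_n)$ satisfying Assumption 3.2 such that $\varepsilon_n^{-1}(\check\theta_n-\bar\theta_n)$ is not bounded in probability. It can be chosen with $\bar g_n=\mathrm Eg_n$, with $\xi_n$ standard normal, and with $g_n$ smooth and uniformly Lipschitz.*

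The following application has a mixing condition that does not depend on $d$. It places no restriction on the sample paths in $\theta$.

**Corollary 3.4.** *Let $g_n(\theta)=n^{-1}\sum_{t\le n}q_t(z_t,\theta)$ and $\bar g_n=\mathrm Eg_n$, and let Assumption 3.2(a), (b) hold. Let $(z_t)$ be strongly mixing with $\sum_k\alpha(k)^{1-2/p}<\infty$ for some $p>2$. Suppose that $\sup_{t,\theta}\|q_t(z_t,\theta)\|_p<\infty$ and that, for every $u_n\to0$,*

$$
n^{-1}\sum_{t\le n}\|q_t(z_t,\bar\theta_n+u_n)-q_t(z_t,\bar\theta_n)\|_p^2\to0.
$$

*Then (3.5) holds with $\varepsilon_n=n^{-1/2}$, for $h_n$ and $W_n$ as in Theorem 3.3(a).*

*Remark 3.2.* Standard errors need no equicontinuity either. With probability tending to one, the starting point $\theta^{h_n}$ is one of at most $3^d$ nonrandom points within $h_n$ of $\bar\theta_n$. A covariance estimator that is consistent along nonrandom sequences $\bar\theta_n+o(1)$ is therefore consistent at $\theta^{h_n}$. Likewise, the difference quotients of $g_n$ at $\theta^{h_n}$ with step $h_n$ estimate $\Gamma_n$ consistently. Given such a covariance estimator, a first pass with $W_n=I$ provides the efficient weights. If $\Gamma_n\to\Gamma$ and $\xi_n$ is asymptotically $\mathrm N(0,\Omega)$ with $\Omega$ nonsingular, the second pass has the limit law $\mathrm N(0,(\Gamma'\Omega^{-1}\Gamma)^{-1})$.

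## 4. Fixed versus growing dimension

The constants in section 3 grow exponentially with $d$, and Example 4 shows that identification alone cannot prevent such growth. We now assume that the population problem can be solved by iteration.

Let $\mathcal H$ be a real separable Hilbert space with orthonormal basis $(e_i)$. Fix $\lambda\in(0,1)$ and $B>0$. A *model* consists of a point $\bar\theta$, a Borel map $\Phi:\mathcal H\to\mathcal H$, and a jointly measurable random map $Y:\mathcal H\to\mathcal H$, where

$$
\|\bar\theta\|\le B,\qquad\|\Phi(\theta)-\bar\theta\|\le\lambda\|\theta-\bar\theta\|\quad\text{for all }\theta.\tag{4.1}
$$

An estimator may use the entire function $Y$ and independent randomization.

For example, suppose a population moment function or gradient $\bar g$ satisfies $\langle\bar g(\theta),\theta-\bar\theta\rangle\ge c\|\theta-\bar\theta\|^2$ and $\|\bar g(\theta)\|\le C\|\theta-\bar\theta\|$, with $0<c<C$. Then $\Phi(\theta)=\theta-cC^{-2}\bar g(\theta)$ satisfies the contraction inequality with $\lambda^2=1-c^2/C^2$, and $Y$ is its sample analogue.

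### 4.1. Pointwise covariance bounds

For $\sigma_1\ge\sigma_2\ge\dots>0$, let $\mathcal M(\sigma)$ be the class of models with

$$
\mathrm E\langle Y(\theta)-\Phi(\theta),v\rangle^2\le\sum_i\sigma_i^2v_i^2\quad\text{for all }\theta,v\in\mathcal H.\tag{4.2}
$$

Suppose that $T=\sum_i\sigma_i<\infty$. Given $\alpha\in(0,1)$, put $b=T/(\alpha(1-\lambda))$, and choose $K\ge1$ with $\lambda^KB\le b$. Let $\zeta_1,\dots,\zeta_K$ be centered Gaussian vectors with covariance $\operatorname{diag}(\sigma_i/T)$, independent of each other and of the data. Define $\hat\theta=\theta_K$ by

$$
\theta_0=0,\qquad\theta_k=Y(\theta_{k-1})+a_k\zeta_k,\qquad a_k^2=(1-\lambda)b^2\lambda^{k-K}.\tag{4.3}
$$

**Theorem 4.1.** *Let $T<\infty$ and $r=2T/(\alpha^{3/2}(1-\lambda))$. In every model in $\mathcal M(\sigma)$,*

$$
\mathrm P(\|\hat\theta-\bar\theta\|>r)\le\alpha.
$$

*Moreover, for every jointly measurable real function $X$ of the data and the parameter, and every $x>0$,*

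$$
\mathrm P(|X(\hat\theta)|>x)\le\alpha+\sup_{\|\theta-\bar\theta\|\le r}\mathrm P(|X(\theta)|>x).\tag{4.4}
$$

Pötscher and Prucha (1994, section 1) motivate equicontinuity by the problem of substituting an estimator into a random function. Inequality (4.4) solves that problem for $\hat\theta$ with the supremum outside the probability, and without splitting the sample.

**Theorem 4.2.** *Let $d\le\dim\mathcal H$ be finite. Put $T_d=\sum_{i\le d}\sigma_i$ and $\kappa=T_d/\sigma_1$, and suppose that $\kappa\ge10^5$. For every estimator $\check\theta$ there is a model in $\mathcal M(\sigma)$, with $\Phi=\mathrm EY$ and $\Phi$ globally $\lambda$-Lipschitz, in which*

$$
\mathrm P\Big(\|\check\theta-\bar\theta\|\ge\frac{\lambda}{200}\min\Big\{B,\frac{T_d}{\sqrt{\log\kappa}}\Big\}\Big)\ge\frac1{10}.
$$

**Corollary 4.3.** *Estimators that are consistent uniformly over $\mathcal M(\sigma/\sqrt n)$ exist if and only if $\sum_i\sigma_i<\infty$. In that case an error of order $n^{-1/2}$ is attainable, uniformly over the class, at every fixed confidence level.*

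*Remark 4.1.* (i) Suppose instead that $\mathrm E\sup_\theta\|Y(\theta)-\Phi(\theta)\|^2\le\sum\sigma_i^2$. Iterating $Y$ without noise gives an error of at most $\lambda^KB+(1-\lambda)^{-1}\sup_\theta\|Y(\theta)-\Phi(\theta)\|$, which is of order $(\sum\sigma_i^2)^{1/2}$ for large $K$. With standard errors $1/(i\sqrt n)$, the position of the supremum thus decides between the rate $n^{-1/2}$ and the absence of any uniformly consistent estimator.

(ii) In $\mathbb R^d$, with all standard errors $n^{-1/2}$ and $10^5\le d\le B\sqrt n$, the minimax error lies between constant multiples of $d/\sqrt{n\log d}$ and $d/\sqrt n$. We do not close this logarithmic gap for the class (4.2).

### 4.2. Pointwise confidence bounds

There is no such gap when the pointwise information is a confidence bound. Let $\mathcal H=\mathbb R^d$, and let $\mathcal N(\varepsilon,\ell)$ be the class of models with

$$
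\sup_\theta\mathrm P\big(\|Y(\theta)-\Phi(\theta)\|>\varepsilon\big)\le e^{-\ell}.
$$

**Theorem 4.4.** *Let $160\le\ell\le d$ and $r=\varepsilon\sqrt{d/\ell}\le B$.*

(a) *Suppose that $\lambda^KB\le r$ for some integer $K$ with $1\le K\le e^{\ell/2}$. Then some estimator satisfies $\mathrm P(\|\hat\theta-\bar\theta\|>C_\lambda r)\le1/20$ throughout $\mathcal N(\varepsilon,\ell)$, where $C_\lambda$ depends only on $\lambda$.*

(b) *For every estimator $\check\theta$ there is a model in $\mathcal N(\varepsilon,\ell)$ with $\mathrm P(\|\check\theta-\bar\theta\|\ge\lambda r/240)\ge1/10$.*

*Remark 4.2.* The lower bounds describe what pointwise bounds alone imply. They do not exclude better estimators under further assumptions, such as independence of the observations.

## 5. Counterexamples

*Example 1:* Here exact minimization fails while Theorem 3.3 applies. Let $z_t$ be i.i.d. $\mathrm N(\bar\theta,1)$ with $\bar\theta\in\Theta=(-1,1)$. Put $q(z,\theta)=\operatorname{sign}(\theta-z)|\theta-z|^{-1/4}$ and $q(z,z)=0$. With $\phi$ the standard normal density,

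$$
\bar g(\bar\theta+u)=\int_0^\infty x^{-1/4}[\phi(u-x)-\phi(u+x)]\,dx.
$$

This function is smooth, has the sign of $u$, and has a positive derivative at zero. The variables $q(z_t,\theta)$ are bounded in $L_{7/2}$ and almost surely continuous at $\bar\theta$, hence continuous there in $L_3$. By Corollary 3.4, $\sqrt n(\hat\theta_n-\bar\theta)$ is asymptotically normal with the usual variance.

However, $g_n$ runs from $+\infty$ to $-\infty$ between any two adjacent observations. The exact minimizers of $g_n^2$ therefore become dense in $\Theta$. Neither a uniform law of large numbers nor (2.1a) holds. ∎

*Example 2 (proof of Theorem 3.3(b)):* Since (2.2) fails, for each integer $L\ge6$ there is an $N=N(L)$ with $\sum_{j=0}^{N-1}\psi(3L(2L)^j)\ge1$. Let $L=L_n\to\infty$ so slowly that $L^2(2L)^{N(L)}\varepsilon_n\to0$. It suffices to consider large $n$. Put

$$
a_k=L\varepsilon_n(2L)^{N-k},\qquad1\le k\le N+1.
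$$

There are probabilities $w_1,\dots,w_N$, summing to one, with $w_k\le\psi(3a_k/\varepsilon_n)$. In particular $\max_kw_k\le\psi(3L)\to0$.

Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-\frac12,\frac12]$ and to zero outside $[-1,1]$, with $|\varphi'|\le3$. For $s\in\{-1,1\}^N$ define

$$
c_k=\sum_{i<k}s_ia_i,\qquad I_k=[c_k-La_k,\,c_k+La_k],\qquad f_s(\theta)=\theta-\sum_{k\le N}s_ka_k\,\varphi\Big(\frac{\theta-c_k}{La_k}\Big).
$$

The interval $I_{k+1}$ has center $c_k+s_ka_k$ and radius $a_k/2$. It therefore lies where the $k$th cutoff equals one. At any point at most one cutoff has a nonzero derivative, so $|f_s'-1|\le3/L$. The unique zero of $f_s$ is $c_{N+1}$, which tends to zero. Thus $\bar g_n=f_s$ and $\bar\theta_n=c_{N+1}$ satisfy Assumption 3.2(a), (b) with $\Gamma_n=1$, for any choice of $s=s(n)$.

Given $k$, let $s^\pm$ be $s$ with its $k$th entry replaced by $\pm1$. Let $\chi$ increase smoothly from zero on $(-\infty,-\frac12]$ to one on $[\frac12,\infty)$, and put

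$$
F_{s,k}(\theta)=\chi\Big(\frac{\theta-c_k}{a_k}\Big)f_{s^+}(\theta)+\Big[1-\chi\Big(\frac{\theta-c_k}{a_k}\Big)\Big]f_{s^-}(\theta).
$$

This function does not depend on $s_k$. It equals $f_s$ outside $I_k$ and on $I_{k+1}$. Since $|f_{s^+}-f_{s^-}|\le2\sum_{i\ge k}a_i\le3a_k$, we have $|F_{s,k}-f_s|\le3a_k$, and $F_{s,k}'$ is bounded by an absolute constant.

Take independent variables $J$, $\iota$ and $\xi$, where $\mathrm P(J=k)=w_k$, $\iota$ is a symmetric sign, and $\xi$ is standard normal. Set

$$
g_n=f_s+\iota(F_{s,J}-f_s)+\varepsilon_n\xi.
$$

Then $\mathrm Eg_n=f_s$, $\xi_n=\xi$, and $\nu_n=\iota(F_{s,J}-f_s)/\varepsilon_n$. A given $\theta$ belongs to at most one of the sets $I_k\setminus I_{k+1}$. For that $k$, $\nu_n(\theta)$ vanishes unless $J=k$, and it never exceeds $3a_k/\varepsilon_n$ in absolute value. The bounds on $w_k$ now give Assumption 3.2(c), (d).

Finally draw $s$ uniformly. Given $\iota=1$ and $J=k$, the function $g_n$ is independent of $s_k$, even conditionally on the other signs. Changing $s_k$ moves $\bar\theta_n$ by $2a_k\ge2L\varepsilon_n$. Hence any estimator errs by at least $L\varepsilon_n$ with conditional probability at least $1/2$. For some $s=s(n)$ it follows that

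$$
\mathrm P(|\check\theta_n-\bar\theta_n|\ge L_n\varepsilon_n)\ge1/4.
$$

We note also that $|\varepsilon_n\nu_n(c_k-s_ka_k)|\ge a_k$ when $J=k$. So $\varepsilon_n\nu_n(\bar\theta_n+u)$ is pointwise negligible of order one but not chain negligible. ∎

*Example 3 (proof of Theorems 4.2 and 4.4(b)):* We work in $\mathbb R^d$. For larger $\mathcal H$, compose the maps below with the projection onto the first $d$ coordinates.

*The construction.* Take $\tau_1\ge\dots\ge\tau_d>0$ with sum $t$ and $\kappa=t/\tau_1\ge160$. Take $0<\rho\le B/2$, and put $a=\lambda\rho/8$. Let $u$, $\xi$ and $s$ be independent, where $u$ is $\mathrm N(0,\operatorname{diag}(\rho^2\tau_i/t))$, $\xi$ is $\mathrm N(0,I_d)$, and $s$ is a symmetric sign. Define

$$
w=(\tau_i\xi_i)_{i\le d},\qquad y=u+w,\qquad\zeta=t\rho^{-2}u-\xi.
$$

Since $\operatorname{cov}(y_i,\zeta_i)=\tau_i-\tau_i=0$, the Gaussian vectors $y$ and $\zeta$ are independent. As $\zeta$ is symmetric, *the pair $(y,s\zeta)$ is independent of $s$.*

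Let $\chi$ equal one on $[0,\frac18]$, vanish on $[\frac14,\infty)$, and be linear in between. For a constant $c\ge0$ put

$$
D=\|\theta-u\|,\qquad\tilde D=(\|\theta-y\|^2-c)_+^{1/2},\qquad S(\theta)=\operatorname{sign}\langle\theta,s\zeta\rangle,
$$

$$
\Phi(\theta)=u+as\,\chi(D/\rho)\,e_1,\qquad Y_0(\theta)=y+aS(\theta)\,\chi(\tilde D/\rho)\,e_1.
$$

The map $\Phi$ is $\lambda$-Lipschitz, with fixed point $\bar\theta=u+ase_1$. With a further independent symmetric sign $\iota$, let $Y=\Phi+\iota(Y_0-\Phi)$. Each value of $(u,s)$ specifies a candidate model, in which $\xi$ and $\iota$ are random and $\mathrm EY=\Phi$.

*No estimator can find $s$.* The function $Y_0$ depends only on $(y,s\zeta)$. With $A=(1+\tau_1t/\rho^2)^{-1}$ we have $u_1=A(y_1+\tau_1\zeta_1)$, and so

$$
\bar\theta_1=Ay_1+s\,(a+A\tau_1s\zeta_1).
$$

Condition on $\iota=1$ and on a value of $(y,s\zeta)$ with $s\zeta_1\ge0$. Then $\bar\theta_1$ has two equally likely values at least $2a$ apart. Every estimator therefore errs by at least $a$ with overall probability at least $1/8$.

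The variable $\|u\|^2$ has mean $\rho^2$ and variance at most $2\rho^4/\kappa$. Thus $\rho/2\le\|u\|\le3\rho/2$ except with probability at most $4/\kappa\le1/40$. We can consequently fix $(u,s)$, with $u$ in this range, such that

$$
\mathrm P(\|\check\theta-\bar\theta\|\ge a)\ge1/10.\tag{5.1}
$$

For this pair $\|\bar\theta\|\le2\rho\le B$, so (4.1) holds.

*At a fixed point, $S$ is rarely wrong.* We have $Y_0(\theta)-\Phi(\theta)=w+(V_1+V_2)e_1$, where

$$
V_1=a\,(S(\theta)-s)\,\chi(D/\rho),\qquad V_2=aS(\theta)\,[\chi(\tilde D/\rho)-\chi(D/\rho)].
$$

If $D>\rho/4$, then $V_1=0$. Otherwise $\langle\theta,u\rangle/\|\theta\|\ge(\|u\|^2-D^2)^{1/2}\ge\sqrt3\rho/4$. In that case $\langle\theta,\zeta\rangle/\|\theta\|$ is normal with unit variance and mean at least $\sqrt3t/(4\rho)$. Hence for every $\theta$,

$$
\mathrm P(V_1\ne0)\le\exp\big(-3t^2/(32\rho^2)\big).\tag{5.2}
$$

*Theorem 4.4(b).* Take $\tau_i=\varepsilon/(6\sqrt d)$, $c=0$, and $\rho=t/(5\sqrt\ell)=r/30$. The bound in (5.2) is at most $e^{-2\ell}$, and $|V_2|\le\|w\|$. The Gaussian inequality $\mathrm P(\|\xi\|>\sqrt d+x)\le e^{-x^2/2}$ gives $\mathrm P(\|w\|>\varepsilon/2)\le e^{-2d}\le e^{-2\ell}$. Therefore $\mathrm P(\|Y(\theta)-\Phi(\theta)\|>\varepsilon)\le2e^{-2\ell}\le e^{-\ell}$. Since $a=\lambda r/240$, (5.1) is the assertion.

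*Theorem 4.2.* Take $\tau_i=\beta\sigma_i$, $c=\sum\tau_i^2$, and $\rho=t/(5\sqrt{\log\kappa})$. Here $\beta$ is the largest number in $(0,\frac15]$ for which $\rho\le B/2$. Thus

$$
\rho=\min\{B/2,\ T_d/(25\sqrt{\log\kappa})\},
$$

and $a$ is at least the asserted error. It remains to check (4.2).

By (5.2), $\mathrm EV_1^2\le4a^2\kappa^{-2}\le\tau_1^2$. Next, $V_2$ vanishes unless $\max(D,\tilde D)\ge\rho/8$. Since $8a/\rho\le1$, this gives

$$
|V_2|\le\frac{|\tilde D^2-D^2|}{\max(D,\rho/8)}\le\frac{\big|-2\langle\theta-u,w\rangle+\|w\|^2-c\big|}{\max(D,\rho/8)}.
$$

The last numerator has second moment at most $4D^2\tau_1^2+2\tau_1^3t$. As $\kappa\ge10^5$,

$$
\mathrm EV_2^2\le\tau_1^2\Big(4+\frac{128\tau_1t}{\rho^2}\Big)=\tau_1^2\Big(4+\frac{3200\log\kappa}{\kappa}\Big)\le5\tau_1^2.
$$

The $L_2$ norm of $\langle Y(\theta)-\Phi(\theta),v\rangle$ is therefore at most

$$
\Big(\sum\tau_i^2v_i^2\Big)^{1/2}+(1+\sqrt5)\tau_1|v_1|\le5\beta\Big(\sum\sigma_i^2v_i^2\Big)^{1/2},
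$$

which proves (4.2). ∎

*Example 4:* Identification alone cannot replace (4.1). Let $\Theta$ be the Euclidean unit ball of $\mathbb R^d$ and $\bar g(\theta)=\min(\|\theta-\bar\theta\|,\frac14)$, so that $\bar g(\theta)\ge\|\theta-\bar\theta\|/8$. Observe $g(\theta)=\min(\bar g(\theta),\|\theta-\theta'\|)$, with $\theta'$ uniform on $\Theta$. The mean squared error of $g$ at every point is at most $4^{-d}$. If $\bar\theta$ is drawn uniformly and independently, $g$ is symmetric in $(\bar\theta,\theta')$. Every estimator then errs by at least $1/4$ with probability at least $(1-2^{-d})/2$. A pointwise mean squared error bound of $1/n$ thus guarantees no accuracy while $n\le4^d$. ∎

## Appendix

*Proof of Theorem 2.1.* (a) If $h\ge\varepsilon_n$ and $|u|\le h$, then (2.3) gives

$$
\mathrm P(|X_n(u)|>\eta h^a)\le\psi\big(\eta2^{-\gamma}(h/\varepsilon_n)^{a-\gamma}\big).
$$

For $M\ge1$ the probability in (2.4) is therefore at most $\sum_{j\ge0}\psi(\eta2^{-\gamma}(2^jM)^{a-\gamma})$. This series converges by (2.2) and the integral test. It tends to zero as $M\to\infty$ by dominated convergence.

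(b) At most $1+\log_2M$ dyadic numbers lie in $[\varepsilon_n,M\varepsilon_n]$. By hypothesis, the maximum in (2.1b) over these is $o_p(1)$. The other scales are covered by (2.4). ∎

*Proof of Theorem 3.1.* Put $\theta^*=\bar\theta_n-\varepsilon_nH_n^{-1}\Delta_n$. Fix a dyadic $M\ge1$, and let $E_n$ be the event that $|H_n^{-1}|\le M$ and $|\theta^*-\bar\theta_n|\le M\varepsilon_n$. Put $L=4M^2$. For dyadic $h\in[\varepsilon_n/M,h_n]$ define the nonrandom set

$$
V_n(h)=\{\theta\in h\mathbb Z^d:|\theta-\bar\theta_n|\le Lh\}.
$$

It has at most $(2L+1)^d$ points and lies in $\Theta$ for large $n$. On $E_n$ it contains every point of $h\mathbb Z^d$ within $3h$ of $\theta^*$, because $3h+M\varepsilon_n\le Lh$.

Enumerate each set $V_n(h)-\bar\theta_n$, with repetitions, and assign its points to the scale $Lh\in[\varepsilon_n,Lh_n]$. This covers all the sets by $(2L+1)^d$ chains. By (2.1b),

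$$
\eta_n=\max_h\max_{\theta\in V_n(h)}h^{-2}|R_n(\theta-\bar\theta_n)|\to0\quad\text{i.p.}
$$

Also $|\theta^{h_n}-\theta^*|\le h_n/2+o_p(h_n)$. Hence, outside an event whose probability tends to zero, $\eta_n\le1/(40dM)$ and $|\theta^{h_n}-\theta^*|\le h_n$. Assume these two inequalities and $E_n$. We show by induction that $|\theta^h-\theta^*|\le h$ for all the scales considered.

Suppose this holds at mesh $h$. All points used in the refinement then lie in $V_n(h)$. The difference quotients are exact for quadratic functions, so (3.2) gives

$$
b=H_n(\theta^h-\theta^*)+\beta,\qquad A=H_n+U,\qquad|\beta|\le\eta_nh,\quad|U|\le4d\eta_n.
$$

Since $|H_n^{-1}||U|\le1/10$, the matrix $A$ is invertible and $|A^{-1}|\le2M$. With $y=\theta^*-\theta^h$,

$$
|x-y|=|A^{-1}(\beta+Uy)|\le2M(1+4d)\eta_nh\le h/4.
$$

If $x_i>h/4$, then $0<y_i\le h$, so $|y_i-h/2|\le h/2$. The case $x_i<-h/4$ is symmetric. If $|x_i|\le h/4$, then $|y_i|\le h/2$. Thus $|\theta^{h/2}-\theta^*|\le h/2$, which completes the induction.

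At the smallest dyadic $h\ge\varepsilon_n/M$, (3.1) yields $|\hat\theta_n-\theta^*|\le2h\le4\varepsilon_n/M$. Consequently

$$
\limsup_n\mathrm P(|\hat\theta_n-\theta^*|>4\varepsilon_n/M)\le\limsup_n\mathrm P(E_n^c).
$$

The right-hand side tends to zero as $M\to\infty$. ∎

*Proof of Theorem 3.2.* By (2.2), $\frac12\psi(x)\log x\le\int_{\sqrt x}^x\psi(t)t^{-1}dt\to0$. By (3.4), $\#G_n=O(\log(1/\varepsilon_n))$, and every positive power of $\varepsilon_n$ is $o(h_n^2)$. Hence

$$
\#G_n\cdot\psi(\eta h_n^2\varepsilon_n^{-c})\to0\quad\text{for all }\eta,c>0.\tag{A.1}
$$

Since $\Theta$ is bounded, Assumption 3.1(c) now gives $\max_{\theta\in G_n}|N_n(\theta-\bar\theta_n)|=o_p(h_n^2)$.

Assumption 3.1(a), (b) provide $c,C>0$ such that, for large $n$, the difference $\bar Q_n(\theta)-\bar Q_n(\bar\theta_n)$ is at least $c|\theta-\bar\theta_n|^2$ on $\Theta$, and at most $C|\theta-\bar\theta_n|^2$ on a ball of fixed radius about $\bar\theta_n$. Comparing $\tilde\theta_n$ with a grid point within $h_n^2$ of $\bar\theta_n$ gives

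$$
c|\tilde\theta_n-\bar\theta_n|^2\le Ch_n^4+o_p(h_n^2).
$$

So $\tilde\theta_n-\bar\theta_n=o_p(h_n)$. The nonrandom remainder in Assumption 3.1(b) is uniformly negligible of order 2 at every scale.

(a) Let $M_n\to\infty$ with $M_n\varepsilon_n=o(h_n)$. By Theorem 2.1(a), $N_n$ is chain negligible at scale $M_n\varepsilon_n$. Apply Theorem 3.1 at that scale with $\Delta_n=0$. The estimator does not depend on the scale, so $\hat\theta_n-\bar\theta_n=o_p(M_n\varepsilon_n)$. As $M_n$ may diverge arbitrarily slowly, (a) follows.

(b) For $|u|\le h$ and $h\ge M\varepsilon_n$ we have $h^{-2}|\varepsilon_n\Delta_n'u|\le d|\Delta_n|/M$. Therefore $N_n(u)-\varepsilon_n\Delta_n'u$ satisfies (2.4). It is chain negligible by Theorem 2.1(b), and Theorem 3.1 applies.

(c) Fix $L\ge2$ and a closed set $F$, and put $\hat v_n=(\hat\theta_{n,L}-\bar\theta_n)/\varepsilon_n$. List as $v_{n1},\dots,v_{nk}$ the points $v$ with $|v|\le2L$ and $\bar\theta_n+\varepsilon_nv\in(\varepsilon_n/L)\mathbb Z^d$. Every subsequence has a further subsequence along which $k$ is constant, $v_{ni}\to v_i$, and the index sets $I=\{i:v_{ni}\in F\}$ and $I'=\{i:|v_{ni}|\le L/2\}$ are constant.

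If $|\hat\theta_n-\bar\theta_n|\le L\varepsilon_n/2$ and $\hat v_n\in F$, then $\min_IZ_n(v_{ni})\le\min_{I'}Z_n(v_{ni})$. By the portmanteau theorem, the upper limit of the probability of this inequality is at most $\mathrm P(\min_IZ(v_i)\le\min_{I'}Z(v_i))$. On the latter event, either $|v^*|>L/4$ or $F$ meets

$$
A_L=\Big\{v:Z(v)\le\max_{|w-v^*|\le1/L}Z(w)\Big\}.
$$

The sets $A_L$ are almost surely compact and decrease to $\{v^*\}$. Together with (a), this shows that for every $c>0$, all sufficiently large $L$, and all closed $F$,

$$
\limsup_n\mathrm P(\hat v_n\in F)\le\mathrm P(\operatorname{dist}(v^*,F)\le c)+c.
$$

The sequence $\hat v_n$ is tight, and each of its weak limits is thus within Prokhorov distance $c$ of the law of $v^*$. Hence the Prokhorov distances $\pi_{n,L}$ between the laws of $\hat v_n$ and $v^*$ satisfy $\pi_L=\limsup_n\pi_{n,L}\to0$. Choose $L_n^*\to\infty$ such that, for large $n$, $\pi_{n,L}\le\pi_L+1/L$ for all $2\le L\le L_n^*$. The claim holds whenever $L_n\to\infty$ and $L_n\le L_n^*$. ∎

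*Proof of Theorem 3.3(a).* By (A.1) and Assumption 3.2(c), (d), $\max_{G_n}|g_n-\bar g_n|=o_p(h_n)$. At a grid point within $h_n^2$ of $\bar\theta_n$ we thus have $g_n=o_p(h_n)$. Since $W_n$ and $W_n^{-1}$ are $O_p(1)$, the same holds at $\tilde\theta_n$, and so $\bar g_n(\tilde\theta_n)=o_p(h_n)$. Assumption 3.2(a), (b) give $|\bar g_n(\theta)|\ge c|\theta-\bar\theta_n|$ on $\Theta$ for large $n$. Hence $\tilde\theta_n-\bar\theta_n=o_p(h_n)$.

Put

$$
X_n(u)=g_n(\bar\theta_n+u)-\Gamma_nu-\varepsilon_n\xi_n=[\bar g_n(\bar\theta_n+u)-\Gamma_nu]+\varepsilon_n\nu_n(\bar\theta_n+u).
$$

The first term is uniformly negligible of order one. The second is chain negligible of order one, by Theorem 2.1 with $a=1$ and $\gamma=0$. Expansion (3.2) holds with $H_n=2\Gamma_n'W_n\Gamma_n$, $\Delta_n=2\Gamma_n'W_n\xi_n$, and

$$
R_n(u)=2(\Gamma_nu+\varepsilon_n\xi_n)'W_nX_n(u)+X_n(u)'W_nX_n(u).
$$

For $|u|\le h$ and $h\ge\varepsilon_n$ this is bounded by $C_n(h|X_n(u)|+|X_n(u)|^2)$, where $C_n=O_p(1)$ does not depend on $u$ or $h$. So $R_n$ is chain negligible of order two, and Theorem 3.1 gives (3.5). ∎

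*Proof of Corollary 3.4.* For real functions $U_t$ of $z_t$, the inequality of Davydov (1968) states that $|\operatorname{cov}(U_s,U_t)|\le C\alpha(|s-t|)^{1-2/p}\|U_s\|_p\|U_t\|_p$ for $s\ne t$. Hence $\operatorname{var}(\sum_tU_t)\le C'\sum_t\|U_t\|_p^2$. It follows that $\mathrm E|\xi_n|^2$ and $\sup_\theta\mathrm E|\nu_n(\theta)|^2$ are bounded, and that $\mathrm E|\nu_n(\bar\theta_n+u_n)|^2\to0$. Assumption 3.2(c), (d) hold with $\psi(x)=\min(1,C''x^{-2})$. ∎

*Proof of Theorem 4.1.* Define an ideal sequence by $\theta_0'=0$ and $\theta_k'=\Phi(\theta_{k-1}')+a_k\zeta_k$. It is independent of the data. Since $\mathrm E\|\zeta_k\|^2=1$, (4.1) gives $\mathrm E\|\theta_k'-\bar\theta\|^2\le\lambda^2\mathrm E\|\theta_{k-1}'-\bar\theta\|^2+a_k^2$. Therefore

$$
\mathrm E\|\theta_K'-\bar\theta\|^2\le\lambda^{2K}B^2+\sum_k\lambda^{2(K-k)}a_k^2\le2b^2.
$$

As $r^2=4b^2/\alpha$, we obtain $\mathrm P(\|\theta_K'-\bar\theta\|>r)\le\alpha/2$.

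Let $P$ be the joint law of the data and $(\theta_k)$, and $P'$ that of the data and $(\theta_k')$. Two Gaussian laws with covariance $\operatorname{diag}(c_i)$, whose means differ by $m$, have relative entropy $\frac12\sum m_i^2/c_i$. By the chain rule,

$$
\mathrm{KL}(P'\,\|\,P)=\sum_{k=1}^K\frac1{2a_k^2}\sum_i\frac T{\sigma_i}\,\mathrm E\big\langle(Y-\Phi)(\theta_{k-1}'),e_i\big\rangle^2.
$$

The expectations are taken along the ideal sequence, which is independent of $Y$. So (4.2) applies and yields

$$
\mathrm{KL}(P'\,\|\,P)\le\sum_k\frac{T^2}{2a_k^2}\le\frac{T^2}{2(1-\lambda)^2b^2}=\frac{\alpha^2}2.
$$

By Pinsker's inequality, $P$ and $P'$ differ by at most $\alpha/2$ on every event. This proves the first claim. Independence also gives

$$
\mathrm P(|X(\theta_K')|>x)\le\alpha/2+\sup_{\|\theta-\bar\theta\|\le r}\mathrm P(|X(\theta)|>x),
$$

and (4.4) follows. ∎

*Proof of Corollary 4.3.* If $\sum\sigma_i<\infty$, apply Theorem 4.1, with fixed $\alpha$ for the rate and with $\alpha=n^{-1/6}$ for consistency. Otherwise fix $n$ and let $d\to\infty$ in Theorem 4.2. Both $\kappa$ and $T_d/\sqrt{\log\kappa}$ diverge. Thus, for every $n$, every estimator errs by at least $\lambda B/200$ with probability at least $1/10$ in some model. ∎

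*Proof of Theorem 4.4(a).* Use (4.3) with the given $K$, with $\zeta_k$ distributed as $\mathrm N(0,I_d/d)$, and with $b^2=80r^2/(1-\lambda)^2$. Call $\theta$ *bad* if $\|Y(\theta)-\Phi(\theta)\|>\varepsilon$. Let $Y^\circ$ equal $\Phi$ at bad points and $Y$ elsewhere. Let $(\theta_k^\circ)$ and $(\theta_k')$ be the sequences driven by $Y^\circ$ and $\Phi$, with the same $\zeta_k$. Write $P^\circ$ and $P'$ for their joint laws with the data.

Let $E$ be the event that one of the iterates with index $0,\dots,K-1$ is bad. By independence, $P'(E)\le Ke^{-\ell}\le e^{-\ell/2}$. Since $\|Y^\circ-\Phi\|\le\varepsilon$ everywhere,

$$
\mathrm{KL}(P^\circ\,\|\,P')\le\sum_k\frac{d\varepsilon^2}{2a_k^2}\le\frac{d\varepsilon^2}{2(1-\lambda)^2b^2}=\frac\ell{160}.
$$

The inequality $P^\circ(E)\log(1/P'(E))\le\mathrm{KL}(P^\circ\|P')+\log2$ now gives

$$
P^\circ(E)\le\frac1{80}+\frac{2\log2}{\ell}\le\frac1{40}.
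$$

Unless $E$ occurs for $(\theta_k^\circ)$, we have $\hat\theta=\theta_K^\circ$. By (4.1) and Minkowski's inequality,

$$
\big(\mathrm E\|\theta_K^\circ-\bar\theta\|^2\big)^{1/2}\le\lambda^KB+\sum_k\lambda^{K-k}(\varepsilon+a_k)\le r+\frac\varepsilon{1-\lambda}+\frac{b\sqrt{1-\lambda}}{1-\sqrt\lambda}.
$$

As $\varepsilon\le r$, this is at most $r$ times a constant depending only on $\lambda$. Markov's inequality at level $1/40$ completes the proof. ∎
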